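# A Short Convergence Proof for Newton's Method with Differentiable Exact Penalty Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas combined Newton's method for the Kuhn–Tucker equations with steepest descent and a line search on a differentiable exact penalty function. We give a short proof that this method takes full Newton steps and converges quadratically near a regular solution satisfying the second-order sufficiency conditions, provided the penalty parameter is large enough. The proof rests on Taylor's formula for the Lagrangian and needs no second derivatives of the penalty function. Under strict complementarity, it also covers inequality constraints, including the cases whose proofs were originally omitted. The accompanying assertion that every limit point is critical is false as published, as we show by an example. We prove it for limit points with a nonsingular Newton matrix in the equality constrained case, and for all limit points once the length of accepted Newton directions is bounded.

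**Key Words.** Constrained optimization, Newton's method, exact penalty functions, Armijo rule, quadratic convergence.

## 1. Introduction

This paper concerns the problem

(ECP)  minimize $f(x)$, subject to $h(x)=0$,

with $f:R^n\to R$ and $h:R^n\to R^m$. Write $z=(x,\lambda)$ and $L(z)=f(x)+\lambda'h(x)$. A zero of $\nabla L$ is called a *K–T pair*. Newton's method seeks one by moving from $z$ to $z+d$, where

$$\nabla^2L(z)\,d=-\nabla L(z). \tag{1}$$

To cope with poor starting points, Bertsekas (Ref. 1) added a steepest-descent fallback and an Armijo search on a penalty function of Di Pillo–Grippo type (Ref. 2),

$$P(z)=L(z)+\tfrac12(c+\tau|\lambda|^2)|h(x)|^2+\tfrac12|M(x)\nabla_xL(z)|^2. \tag{2}$$

Here $c>0$, $\tau\ge0$, and $M(x)$ is a matrix with $n$ columns. The basic choice is $\tau=0$ and $M=\sqrt\alpha\,I$, with $\alpha>0$.

The main convergence theorem, Proposition 3.1 of Ref. 1, has two parts. Part (a) asserts that all limit points are critical points of $P$. Part (b) concerns a regular K–T pair satisfying the second-order sufficiency conditions, with $c$ large. If this pair is a limit point, then the method eventually takes full Newton steps and converges to it quadratically.

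The argument of Ref. 1 compares (1) with Newton's method for minimizing $P$ and then appeals to the theory of unconstrained methods (Refs. 3 and 4). Positive definiteness of $\nabla^2P$ and invertibility of $\nabla^2L$ are quoted from other papers. Inequality constraints require a further block-matrix calculation, which is carried out for one penalty function with $\tau=0$.

The shortest later route that we know uses a theorem of Facchinei (Ref. 5). For a function with semismooth gradient, it gives unit stepsizes along superlinearly convergent directions that satisfy a descent condition. One must first verify this second-order regularity of $P$, the descent condition, and the convergence of the iterates. The Di Pillo–Grippo function has also been used for stabilized and inexact Newton methods (Refs. 6–8). The local analysis of Ref. 8 assumes convergence of the iterates, and it assumes third derivatives of the data in order to form $\nabla^2P$.

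Our purpose is to show that no second-order theory of $P$ is needed. The difference $P-L$ is quadratic in $\nabla L$, so a Newton step removes it up to fourth order. Taylor's formula for $L$ then expresses both the slope and the actual decrease of $P$ through one quadratic form. Positivity of this form gives at once the solvability of (1), the descent test, and the unit stepsize. The penalty functions for inequality constraints have locally the same structure, so the same proof applies to them.

Several ingredients are known. For the basic penalty function, formula (4) below is Eqs. (40)–(41) of Ref. 1. That a Newton step gains about half of the linearly predicted decrease is classical in unconstrained minimization, and Powell and Yuan (Ref. 9) use this principle with Fletcher's penalty function. Lemma 2.1 is a variant of the Finsler–Debreu lemma (Ref. 10). The Newton error estimate and the limit-point argument for bounded directions are standard (Refs. 3 and 11). All of these are proved below. What we add is the direct estimate (5) for an arbitrary weighting matrix, the reduction of the inequality constrained case to it, and a correction of part (a).

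The correction is necessary. *Part (a) is false as stated in Ref. 1*, because the descent test admits unbounded directions. We prove that unbounded directions are the only obstruction. Part (b) is proved in full, for the original algorithm as well as the corrected one.

Section 2 contains the estimate and the positivity of the quadratic form. Section 3 gives the convergence theorem and the counterexample, and Section 4 treats inequality constraints. The different iteration studied in Section 4 of Ref. 1 is not considered.

Vectors are columns, a prime denotes transposition, and $|\cdot|$ is the Euclidean norm. The columns of $\nabla h$ are the constraint gradients. *The objective and constraint functions are assumed to have locally Lipschitz second derivatives, and $M$ to be continuously differentiable.* This is less than Ref. 1 requires, and $P$ need not be twice differentiable away from K–T pairs.

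## 2. Penalty Functions and the Newton Step

**The Basic Estimate.** On an open set, let $\ell$ be a function with locally Lipschitz Hessian, and let $K$ be a continuously differentiable symmetric matrix function, not necessarily definite. Put

$$F=\nabla\ell,\qquad J=\nabla^2\ell,\qquad P=\ell+\tfrac12F'KF,\qquad W=J+JKJ. \tag{3}$$

The function (2) has this form, with

$$\ell=L,\qquad K=\operatorname{diag}\big(M'M,\ (c+\tau|\lambda|^2)I\big).$$

**Proposition 2.1.** Let $B$ be a closed ball in the domain of (3). Uniformly over all $z,d$ with $z\in B$, $z+d\in B$, and $J(z)d=-F(z)$, we have

$$\nabla P(z)=-W(z)d+O(|d|^2), \tag{4}$$

$$P(z)-P(z+d)=\tfrac12d'W(z)d+O(|d|^3). \tag{5}$$

**Proof.** Omitted arguments equal $z$. Differentiation of $P$ gives

$$\nabla P=F+JKF+O(|F|^2), \tag{6}$$

where the remainder comes from the derivative of $K$. Substituting $F=-Jd$ yields (4). The same substitution in the definition of $P$ gives

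$$P(z)=\ell(z)+\tfrac12d'JKJd.$$

By Taylor's formula, $F(z+d)=F+Jd+O(|d|^2)=O(|d|^2)$. Hence,

$$\begin{aligned}P(z+d)&=\ell(z+d)+O(|d|^4)\\&=\ell(z)+F'd+\tfrac12d'Jd+O(|d|^3)\\&=\ell(z)-\tfrac12d'Jd+O(|d|^3).\end{aligned}$$

Subtraction gives (5). □

**Positivity at a Solution.** For a K–T pair $z^*=(x^*,\lambda^*)$, write $G=\nabla^2_{xx}L(z^*)$ and $N=\nabla h(x^*)$.

**Assumption S.** The matrices $N$ and $M(x^*)N$ have rank $m$, and $u'Gu>0$ whenever $u\ne0$ and $N'u=0$.

For $M=\sqrt\alpha\,I$, the two rank conditions coincide.

**Lemma 2.1.** Let $E$ be a matrix, and let $q$ be a quadratic form with $q(v)>0$ whenever $v\neq0$ and $Ev=0$. Then, for all sufficiently large $c$,

$$q(v)+c|Ev|^2>|v|^2/c,\qquad\forall v\ne0.$$

**Proof.** Otherwise, there are $c_i\to\infty$ and unit vectors $v_i\to v$ with $q(v_i)+c_i|Ev_i|^2\le1/c_i$. Since $q(v_i)$ is bounded, we get $Ev=0$ and $q(v)\le0$, a contradiction. □

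**Proposition 2.2.** Let $P$ be given by (2), and let the K–T pair $z^*$ satisfy Assumption S. There exists $\bar c>0$ such that $W(z^*)$ is positive definite for all $c\ge\bar c$.

**Proof.** For $v=(u,w)$, we have $J(z^*)v=(Gu+Nw,\,N'u)$, and so

$$v'W(z^*)v=\big[u'Gu+2w'N'u+|M(x^*)(Gu+Nw)|^2\big]+(c+\tau|\lambda^*|^2)|N'u|^2. \tag{7}$$

Let $v\ne0$ and $N'u=0$. If $u\ne0$, the bracket is at least $u'Gu>0$. If $u=0$, it equals $|M(x^*)Nw|^2>0$. Apply Lemma 2.1 to the bracket, with $Ev=N'u$. □

For comparison with Ref. 1, note that (6) implies, at any zero $z^*$ of $F$,

$$\nabla P(z)=W(z^*)(z-z^*)+o(|z-z^*|).$$

Thus, positive definiteness of $W(z^*)$ is exactly the condition on $\nabla^2P(z^*)$ used there, and no larger value of $c$ will be required.

## 3. Convergence of the Method

Fix $\sigma\in(0,\frac12)$, $\beta\in(0,1)$, $\gamma>0$, $\Gamma\in(0,\infty]$, and a positive definite matrix $D$. At $z_k$, choose the direction $p_k$ as follows. If $J(z_k)$ is invertible and $d_k=-J(z_k)^{-1}F(z_k)$ satisfies

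$$-d_k'\nabla P(z_k)\ge\gamma|\nabla P(z_k)|^3,\qquad|d_k|\le\Gamma, \tag{8}$$

take $p_k=d_k$. In all other cases, take $p_k=-D\nabla P(z_k)$. Set $z_{k+1}=z_k+t_kp_k$, where $t_k$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$P(z_k)-P(z_k+tp_k)\ge-\sigma t\,p_k'\nabla P(z_k). \tag{9}$$

*For $\Gamma=\infty$, this is algorithm (44)–(48) of Ref. 1.* If $\nabla P(z_k)\neq0$, then $p_k$ is a descent direction and $t_k$ exists. The method can therefore terminate only at a critical point, and we consider infinite sequences.

**Proposition 3.1.** Let $\{z_k\}$ be generated by this method, with $P$ given by (2).

(a) If a subsequence converges to $\bar z$ and the directions $p_k$ are bounded along it, then $\nabla P(\bar z)=0$. In particular, every limit point at which $\nabla^2L$ is invertible is critical. If $\Gamma<\infty$, every limit point is critical.

(b) Let $z^*$ be a K–T pair with $W(z^*)$ positive definite, as is the case under Assumption S for $c\ge\bar c$. There are an open ball $U$ centered at $z^*$ and a constant $\theta$, both independent of the sequence, such that $z_k\in U$ implies $p_k=d_k$, $t_k=1$, and

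$$|z_{k+1}-z^*|\le\theta|z_k-z^*|^2\le\tfrac12|z_k-z^*|. \tag{10}$$

Consequently, if $z^*$ is a limit point, the whole sequence converges to it Q-quadratically, and all but finitely many steps are full Newton steps. If $z_0\in U$, the same convergence holds and every step is a full Newton step.

**Proof.** (a) Suppose that $\nabla P(\bar z)\ne0$, and refine the subsequence so that $p_k\to p$. By the choice of directions,

$$s_k:=-p_k'\nabla P(z_k)\ge\min\{\gamma|\nabla P(z_k)|^3,\ \nabla P(z_k)'D\nabla P(z_k)\}.$$

Hence, $s_k\to s=-p'\nabla P(\bar z)>0$ along the subsequence. Since $\sigma<1$, there is a fixed $t=\beta^i$ with

$$P(\bar z)-P(\bar z+tp)>\sigma ts.$$

By continuity, this $t$ satisfies (9) for all large $k$ in the subsequence. For these $k$, we have $t_k\ge t$, and so

$$P(z_k)-P(z_{k+1})\ge\sigma ts_k\to\sigma ts>0.$$

This is impossible, because $P(z_k)$ is nonincreasing and therefore converges to $P(\bar z)$. The last two assertions follow, since in both cases the directions are bounded along any subsequence converging to the limit point.

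(b) Choose $\kappa>0$ and a closed ball $B$ centered at $z^*$ on which $v'W(z)v\ge\kappa|v|^2$ for all $v$. Since $W=(I+JK)J$, the matrix $J$ is invertible on $B$, and its inverse is bounded by compactness. For $z\in B$, the Newton direction $d$ satisfies

$$z+d-z^*=J(z)^{-1}\big[F(z^*)-F(z)-J(z)(z^*-z)\big]=O(|z-z^*|^2). \tag{11}$$

Thus $d\to0$ as $z\to z^*$, and $z+d\in B$ for $z$ near $z^*$. Proposition 2.1 now gives

$$-d'\nabla P(z)-\gamma|\nabla P(z)|^3=d'W(z)d+O(|d|^3),$$

$$P(z)-P(z+d)+\sigma d'\nabla P(z)=(\tfrac12-\sigma)\,d'W(z)d+O(|d|^3).$$

Since $d'W(z)d\ge\kappa|d|^2$, both right sides are nonnegative on a sufficiently small ball $U$ about $z^*$, on which also $|d|\le\Gamma$. So $z_k\in U$ implies (8), and (9) with $t=1$. After shrinking $U$, (11) gives (10). By (10), a sequence that enters $U$ stays there and converges to $z^*$, which proves the remaining assertions. □

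In the setting of part (b), (4) also gives $d=-W(z^*)^{-1}\nabla P(z)+o(|\nabla P(z)|)$ as $z\to z^*$. This is the consistent approximation property (43) of Ref. 1.

**Failure without a Bound on the Directions.** The next example shows that, for $\Gamma=\infty$, limit points need not be critical. This happens even with one linear constraint and a unique, nondegenerate solution. The mechanism is the stalling of damped Newton iterations near a singular matrix, known from Powell (Ref. 12) and Byrd, Marazzi, and Nocedal (Ref. 13).

**Example 3.1.** Take $\tau=0$, $M=\sqrt\alpha\,I$, $\Gamma=\infty$, and any admissible $\alpha,c,\sigma,\beta,\gamma,D$. Let $n=3$, $m=1$, $\varphi=1+x_1^2$, and

$$f(x)=\epsilon\big(x_2\varphi+\tfrac12x_2^2\varphi^3\big),\qquad h(x)=x_3,\qquad0<\epsilon\le\min\{1/\alpha,\ \alpha/(22^3\gamma)\}.$$

The only K–T pair is $x^*=(0,-1,0)$, $\lambda^*=0$. It gives the global minimum, since $f\ge-\epsilon/(2\varphi)\ge-\epsilon/2$. It satisfies Assumption S, since the Hessian of $f$ in $(x_1,x_2)$ there is $\epsilon I$.

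At a point $z=(\xi,0,0,0)$, we have $F=(0,\epsilon\varphi,0,0)$ and

$$J=\operatorname{diag}\left(\epsilon\begin{bmatrix}0&2\xi\\2\xi&\varphi^3\end{bmatrix},\ \begin{bmatrix}0&1\\1&0\end{bmatrix}\right).$$

Consequently,

$$P=\tfrac12\alpha\epsilon^2\varphi^2,\qquad\nabla P=(2\alpha\epsilon^2\xi\varphi,\ \epsilon\varphi+\alpha\epsilon^2\varphi^4,\ 0,\ 0),$$

and $\epsilon\le|\nabla P|\le22\epsilon$ for $|\xi|\le1$. For $0<|\xi|\le1$, the Newton direction is $d=(-\varphi/(2\xi),0,0,0)$. It passes the test (8), because

$$-d'\nabla P=\alpha\epsilon^2\varphi^2\ge\gamma(22\epsilon)^3.$$

The next iterate is therefore $(\xi_+,0,0,0)$, where

$$\xi_+=\xi-\beta^i(1+\xi^2)/(2\xi)$$

for some integer $i\ge0$. Since $P$ decreases, $|\xi_+|<|\xi|$.

For given $\xi_+$ and $i$, the last equation has at most two solutions $\xi$. Hence, only countably many starting values can lead to $\xi=0$ in finitely many steps. From every other nonzero $\xi_0\in[-1,1]$, the iterates remain in the compact segment $\{(\xi,0,0,0):|\xi|\le1\}$, on which $|\nabla P|\ge\epsilon$. The sequence has limit points, and none of them is critical.

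**Critical Points and K–T Pairs.** Two facts from Proposition 2.1 of Ref. 1 explain the interest of critical points of the basic penalty function. They were not used above, and we recall their proofs for completeness.

First, consider a compact set of pairs on which $\nabla h$ has rank $m$. Choose $\alpha$ so that $H=I+\alpha\nabla^2_{xx}L$ is positive definite there. The equation $\nabla P=0$ reads

$$H\nabla_xL=-c\,\nabla h\,h,\qquad h=-\alpha\nabla h'\nabla_xL,$$

and implies $h=\alpha c\,(\nabla h'H^{-1}\nabla h)\,h$. The matrix in parentheses is uniformly positive definite. For large $c$, this forces $h=0$ and then $\nabla_xL=0$, so all critical points in the set are K–T pairs.

Second, suppose that $N'u=0$ and $u'Gu<0$ at a K–T pair. For $v=(u,0)$, the form (7) equals $u'Gu+\alpha|Gu|^2$, which is negative for small $\alpha$. For such $\alpha$ and every $c$, the pair is not a local minimum of $P$.

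## 4. Extension to Inequality Constraints

We turn to the problem

(ICP)  minimize $f(x)$, subject to $g(x)\le0$,

with $g:R^n\to R^r$. Put

$$z=(x,\mu),\qquad L=f+\mu'g,\qquad C=c+\tau|\mu|^2,\qquad a=\nabla g'\nabla_xL.$$

For $\alpha,\eta>0$, the penalty functions (35) and (36) of Ref. 1, the second due to Di Pillo and Grippo (Ref. 14), can be written as

$$P=L+\frac C2|g|^2+\frac\alpha2|\nabla_xL|^2-\sum_j\frac{\min\{0,b_j\}^2}{2C},\qquad b_j=Cg_j+\mu_j+2\alpha\mu_j^2, \tag{12}$$

$$P=L+\frac C2|g|^2+\frac\eta2|a|^2-\sum_j\frac{\min\{0,b_j\}^2}{2(C+16\eta\mu_j^2)},\qquad b_j=Cg_j+\mu_j+4\eta\mu_ja_j. \tag{13}$$

Both are continuously differentiable. At a given point, let the subscript $+$ select the indices with $b_j>0$, and let $-$ select the others. The step of Ref. 1 sets $\mu_-$ to zero and applies (1) to $L_+=f+\mu_+'g_+$. With the partition held fixed, this is precisely the Newton step for $\nabla\ell=0$, where

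$$\ell=L_++\tfrac12|\mu_-|^2,\qquad F=\nabla\ell=(\nabla_xL_+,\ g_+,\ \mu_-). \tag{14}$$

We use this step as $d_k$ in the method of Section 3.

**Assumption S⁺.** We have $\nabla_xL(z^*)=0$ and $g(x^*)\le0$, with $\mu_j^*>0$ if $g_j(x^*)=0$ and $\mu_j^*=0$ otherwise. The matrix $N$ of active constraint gradients has independent columns. The matrix $G=\nabla^2_{xx}L(z^*)$ satisfies $u'Gu>0$ whenever $u\ne0$ and $N'u=0$.

Linear independence is not listed in the corresponding assumption of Ref. 1, but it is used there. Without it, the Newton matrix at $z^*$ is singular.

**Proposition 4.1.** Let $P$ be given by (12) or (13), with any $\tau\ge0$.

(a) The limit of any convergent subsequence with bounded directions is a critical point of $P$. If $\Gamma<\infty$, every limit point is critical.

(b) Let $z^*$ satisfy Assumption S⁺. Near $z^*$, the function $P$ has the form (3) with $\ell$ as in (14), and $W(z^*)$ is positive definite for all sufficiently large $c$. Whenever it is positive definite, all conclusions of Proposition 3.1(b) hold.

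**Proof.** (a) The proof of Proposition 3.1(a) uses only the continuous differentiability of $P$ and the tests (8), (9).

(b) At $z^*$, we have $b_j>0$ for active constraints and $b_j=Cg_j<0$ for inactive ones. The partition is therefore constant near $z^*$, and $F(z^*)=0$. Expanding $b_j^2$ gives

$$2(P-\ell)=C|g_+|^2-|\mu_-|^2+S+\sum_{j\ \mathrm{inactive}}R_j, \tag{15}$$

where, for (12) and (13) respectively,

$$S=\alpha|\nabla_xL|^2,\qquad R_j=-\big[4\alpha g_j+(1+2\alpha\mu_j)^2/C\big]\mu_j^2,$$

$$S=\eta|a|^2,\qquad R_j=\frac{\big[16\eta g_j(Cg_j+2\mu_j)-(1+4\eta a_j)^2\big]\mu_j^2-8\eta Cg_j\,\mu_ja_j}{C+16\eta\mu_j^2}.$$

The vectors $\nabla_xL=\nabla_xL_++\nabla g_-\mu_-$ and $a=\nabla g'\nabla_xL$ are linear in $F$, and each $R_j$ is a combination of $\mu_j^2$ and $\mu_ja_j$. All the coefficients involved are continuously differentiable. Thus (15) equals $F'KF$ for a continuously differentiable symmetric $K$, which is the form (3).

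It remains to evaluate $W(z^*)$. For $v=(u,w)$,

$$J(z^*)v=(Gu+Nw_+,\ N'u,\ w_-).$$

Fix the coefficients in (15) at their values at $z^*$, substitute this vector for $F$, and add $v'J(z^*)v$. With $A=\nabla g(x^*)$ and $\Delta=\operatorname{diag}(-g_j(x^*))\ge0$, the result is

$$v'W(z^*)v=\big[u'Gu+2w_+'N'u+T(v)\big]+C|N'u|^2-|w_-|^2/C, \tag{16}$$

where, respectively,

$$T(v)=\alpha|Gu+Aw|^2+4\alpha\,w'\Delta w,\qquad T(v)=\eta\,|A'(Gu+Aw)+4\Delta w|^2.$$

The matrix $A'A+4\Delta$ is positive definite, since $w'\Delta w=0$ forces $w_-=0$, and then $Aw=0$ forces $w_+=0$. So in both cases $T\ge0$, and $T(0,w)>0$ for $w\ne0$.

It follows that the bracket in (16), which does not depend on $c$, is positive whenever $v\ne0$ and $N'u=0$. Since $C\ge c$, Lemma 2.1 shows that $W(z^*)$ is positive definite for large $c$.

Finally, the proof of Proposition 3.1(b) uses only the form (3) near $z^*$, the equation $F(z^*)=0$, and the positive definiteness of $W(z^*)$. It applies without change. □
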